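\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\sP}{\mathsf P}

\title{Efficient Estimation in Exponential Families of\\ Markov Chains on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exponential families of transition matrices on a finite set, Hayashi and Watanabe proved that the sample mean of the generator is asymptotically efficient, and that its projection is efficient in a curved subfamily. We extend both results to positive Harris recurrent kernels on a general state space, with no assumption on mixing rates, moments, or smoothness of the potential function. They hold at every parameter near which the stationary distributions do not become singular, and such parameters always form a dense open set. In particular, the stationary model is locally asymptotically normal if and only if the stationary distribution is continuous in the parameter. The exceptional parameters form a nowhere dense null set. Examples show that this set can be non-empty, and that off it the optimal rate can be slower than $n^{-1/2}$.
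\end{abstract}

\noindent\textbf{MSC:} 62M05, 62F12, 60J05.\\
\textbf{Keywords:} exponential family, Harris recurrence, expectation parameter, local asymptotic normality, asymptotically efficient estimator.

\section{Introduction}\label{s1}

Exponential families of transition matrices, in the sense of Nakagawa and Kanaya \cite{NK} and Nagaoka \cite{Nag}, carry the same dually flat geometry as exponential families of distributions. Hayashi and Watanabe \cite{HW} drew the statistical consequence. The sample mean of the generator is an asymptotically efficient estimator of the expectation parameter, with the Hessian of the potential function as its asymptotic covariance. Projecting it with respect to the relative entropy gives an efficient estimator in a curved exponential family.

These results are proved for a finite state space, where the Perron--Frobenius eigenvalue is smooth in the parameter and the eigenvectors are bounded. Many natural families, starting with Gaussian autoregressions \cite{SS}, live on infinite spaces. The concluding section of \cite{HW} leaves the extension open and suggests that it should hold under a suitable regularity condition. The available tools use strong conditions. Smoothness of the potential is derived from exponential moments of regeneration cycles \cite{NN}, or from geometric ergodicity with a bounded generator \cite{KM}, and general efficiency theory assumes differentiability in quadratic mean \cite{Rou}. Such conditions are hard to check, because the kernels are defined through eigenfunctions that are seldom explicit. This leaves two problems: (1) to find the condition under which the estimators of \cite{HW} are efficient on a general state space, and (2) to determine how large the set of parameters can be at which it fails.

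We treat both problems for any identifiable exponential family of positive Harris recurrent kernels. For (1), we show that the only possible obstruction is a complete escape of mass of the stationary distribution. If the stationary distributions at nearby parameters do not become singular to the one at the true parameter, then the sample mean is asymptotically normal and efficient, and so is its projection onto a curved family. For the stationary model this gives a necessary and sufficient condition: local asymptotic normality holds exactly at the continuity points of the stationary distribution. The main step is to prove that the potential function, which is not assumed to be even continuous, is quadratic near such a point up to a slowly varying factor.

For (2), we show that the exceptional parameters always form a nowhere dense set of measure zero. If the potential is twice differentiable, they lie on countably many Lipschitz hypersurfaces, and so are countable in a one-parameter family. A hyperplane of exceptional parameters can occur even when the potential is exactly quadratic.

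Section \ref{s2} gives the definitions and summarizes the results. Section \ref{s3} constructs the relative entropy and the expectation parameter. Section \ref{s4} studies two stationary observations, and Section \ref{s5} proves asymptotic normality for $n+1$ stationary observations. Section \ref{s6} proves efficiency for general initial distributions, and Section \ref{s7} treats curved families. Appendix \ref{aA} compares the results and methods with earlier work. Appendix \ref{aB} contains the examples.

\section{Summary of results}\label{s2}

Let $\cX$ be a measurable space with a countably generated $\sigma$-field. We write $\|P-Q\|:=\sup_A|P(A)-Q(A)|$ for the total variation distance and $\Rightarrow$ for convergence in law. A transition kernel $V(dx|x')$ is \emph{positive Harris recurrent} if it has a stationary distribution $\pi$ and, from every starting point, almost surely visits each set of positive $\pi$-measure infinitely often. Then $\pi$ is unique and the stationary chain is ergodic. Moreover, if $p$ is the period and $V^j\mu$ is the law at time $j$ for the initial distribution $\mu$, then for every $\mu$
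\begin{equation}\label{harris}
\varepsilon_i(\mu):=\Bigl\|\frac1p\sum_{j=i}^{i+p-1}V^j\mu-\pi\Bigr\|\to0\qquad(i\to\infty);
\end{equation}
see \cite[Chapters 10, 13 and 17]{MT}.

Let $\Theta\subset\R^d$ be open and convex. An \emph{exponential family} with generator $g:\cX^2\to\R^d$ is a family of transition kernels
\begin{equation}\label{family}
W_\theta(dx|x')=e^{\theta\cdot g(x,x')-\phi(\theta)}\frac{h_\theta(x)}{h_\theta(x')}\,W(dx|x'),\qquad\theta\in\Theta .
\end{equation}
Here $W$ is a non-negative kernel, $g$ and each $h_\theta:\cX\to(0,\infty)$ are measurable, and $\phi:\Theta\to\R$ is the \emph{potential function}. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] Each $W_\theta$ is positive Harris recurrent, with stationary distribution $\pi_\theta$.
\item[(A2)] The generator is linearly independent: for $u\ne0$, there are no constant $c$ and measurable $f$ such that $u\cdot g(X_1,X_0)=c+f(X_1)-f(X_0)$ almost surely for the stationary chain.
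\end{itemize}
Nothing is assumed about the dependence of $\phi$ and $h_\theta$ on $\theta$. The $\pi_\theta$ are mutually equivalent, because $\pi_\theta(A)>0$ holds exactly when $\sum_{j\ge1}W_\theta^j(A|x')>0$ for all $x'$, and this property does not depend on $\theta$. Hence (A2) does not depend on $\theta$ either. For finite $\cX$ and irreducible $W$, this is the setting of \cite{HW}.

\subsection{Asymptotic behavior of the sample mean}

Given observations $X_0,\dots,X_n$, put $S_n:=\frac1n\sum_{i=1}^ng(X_i,X_{i-1})$. In Section \ref{s3} we show that $\phi$ is convex and that $S_n$ converges in probability to a subgradient $\eta(\theta)$ of $\phi$, the \emph{expectation parameter}. The relative entropy is
\begin{equation}\label{bregman}
D(W_\theta\|W_{\theta'})=\phi(\theta')-\phi(\theta)-(\theta'-\theta)\cdot\eta(\theta).
\end{equation}
We say that $\phi$ \emph{has the Hessian $H$} at $\theta$ if it has a second-order Taylor expansion there, that is, if $D(W_\theta\|W_{\theta+t})=\frac12t^THt+o(|t|^2)$ with $H$ symmetric. Since a Hessian need not exist, we allow the matrix to depend on $n$.

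\begin{definition}
A \emph{norming} is a sequence of positive definite matrices $H_n$ with $B_n:=(nH_n)^{-1/2}\to0$. The point $\theta$ is \emph{Gaussian} with this norming if
\begin{gather}
nD(W_\theta\|W_{\theta+B_nu})\to\tfrac12|u|^2\quad\text{for all }u\in\R^d,\label{G1}\\
Z_n:=\sqrt n\,H_n^{-1/2}(S_n-\eta(\theta))\Rightarrow N(0,I)\label{G2}
\end{gather}
for the stationary chain with kernel $W_\theta$. The point $\theta$ is \emph{non-escaping} if
\begin{equation}\label{NE}
\limsup_{\theta'\to\theta}\|\pi_{\theta'}-\pi_\theta\|<1 .
\end{equation}
\end{definition}

Condition \eqref{NE} holds if the stationary densities are pointwise continuous in the parameter, by Scheff\'e's lemma. It also holds if the stationary mass of a single state is bounded away from zero near $\theta$. On a finite state space it holds everywhere.

Every non-escaping point is Gaussian (Theorem \ref{T1}). The norming satisfies $cI\le H_n\le n^{o(1)}I$, and it can be taken to be the Hessian when that exists. The non-escaping points form a dense open set, and almost every point is Gaussian with the Hessian as its norming (Theorem \ref{T2}).

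\subsection{Lower bound and asymptotically efficient estimators}

At a Gaussian point the model is locally asymptotically normal and $S_n$ attains the local asymptotic minimax bound, under a continuity condition on the initial distributions. Conversely, local asymptotic normality with any norming implies this continuity condition and that the point is Gaussian (Theorem \ref{T3}). So the sample mean is efficient whenever the model is locally asymptotically normal. For the stationary model this happens exactly at the continuity points of $\theta\mapsto\pi_\theta$ (Corollary \ref{C1}). Theorem \ref{T4} gives the efficiency of the projection estimator in a curved family.

Efficiency is stated in terms of limit laws because, in this generality, $S_n$ need not be integrable. Proposition \ref{MSE} gives the exact condition for convergence of the mean square error, and this condition is automatic on a finite state space.

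\subsection{Sharpness}

In Example \ref{ex1}, $\phi(\theta)=\theta^2/2$, but the asymptotic variance at $\theta=0$ is smaller than $\phi''(0)$. In Example \ref{ex2} the sample mean has a non-normal stable limit at one point. In Example \ref{ex3} the stationary distribution is continuous everywhere, but $H_n\to\infty$ at one point. Thus neither the exceptional set nor the dependence of the norming on $n$ can be removed.

\section{Relative entropy and expectation parameter}\label{s3}

We fix $\theta$, write $\pi:=\pi_\theta$, and denote by $\sP$ and $\E$ the law and expectation of the stationary chain with kernel $W_\theta$. For the initial distribution $\mu$ we write $\sP_\mu$ and $\E_\mu$.

\subsection{Coboundaries}

For a measurable $f:\cX\to\R$, we call $\partial f:=f(X_1)-f(X_0)$ a \emph{coboundary}.

\begin{lemma}\label{cob}
\textup{(a)} If the positive or the negative part of $\partial f$ is integrable, then $\partial f$ is integrable and $\E\,\partial f=0$.

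\textup{(b)} If $\partial f_k\to0$ in probability and $c_k$ is a $\pi$-median of $f_k$, then $f_k-c_k\to0$ in $\pi$-probability.

\textup{(c)} A limit in probability of coboundaries is a coboundary.
\end{lemma}

\begin{proof}
(a) Let $f_M$ be the truncation of $f$ at $\pm M$. Stationarity gives $\E(\partial f_M)^+=\E(\partial f_M)^-$, and $(\partial f_M)^\pm$ increases to $(\partial f)^\pm$.

(b) By stationarity, $f_k(X_j)-f_k(X_0)\to0$ in probability for each $j$. Hence $f_k(x)-f_k(x')\to0$ in probability under $\sum_{j\ge1}2^{-j}W_\theta^j(dx|x')\pi(dx')$. This measure dominates $\pi\otimes\pi$ by (A1), so the convergence also holds under $\pi\otimes\pi$. It remains to note that
\[
\pi(|f_k-c_k|>\epsilon)\le2\,(\pi\otimes\pi)(|f_k(x)-f_k(x')|>\epsilon).
\]

(c) If $\partial f_k$ converges, the same argument applied to $f_k-f_l$ shows that $f_k(x)-f_k(x')$ is Cauchy in probability under $\pi\otimes\pi$. A subsequence converges almost everywhere. By Fubini's theorem there is a point $x'$ such that $f_k-f_k(x')$ converges $\pi$-almost everywhere along this subsequence, say to $f$. Then $\partial f_k\to\partial f$.
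\end{proof}

\subsection{Relation with the potential function}

For $\theta+t\in\Theta$, let $b_t$ be $\log(h_{\theta+t}/h_\theta)$ minus one of its $\pi$-medians. The one-step log-likelihood ratio is
\[
Y_t:=t\cdot g(X_1,X_0)-\phi(\theta+t)+\phi(\theta)+\partial b_t,\qquad \E[e^{Y_t}|X_0]=1 .
\]
Its positive part is integrable. We define the relative entropy by
\[
D(t):=D(W_\theta\|W_{\theta+t}):=-\E Y_t=\E\psi(Y_t),\qquad\psi(y):=e^y-1-y\ge0 .
\]

\begin{lemma}\label{div}
There is a vector $\eta=\eta(\theta)$ for which \eqref{bregman} holds, and $S_n\to\eta$ in probability. The function $\phi$ is convex and $\eta(\theta)$ is a subgradient at $\theta$. As $t\to0$, we have $D(t)\to0$ and $b_t\to0$ in $\pi$-probability.
\end{lemma}

\begin{proof}
Put $\tilde Y_t:=t\cdot g(X_1,X_0)+\partial b_t$. Given $t$, choose $a>0$ with $\theta-at\in\Theta$. The variables $\tilde Y_t$ and $\tilde Y_{-at}$ have integrable positive parts, and $a\tilde Y_t+\tilde Y_{-at}$ is a coboundary. By Lemma \ref{cob}(a) this sum is integrable, and therefore so is $\tilde Y_t$.

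For $0\le\lambda\le1$, the variable $\tilde Y_{\lambda t+(1-\lambda)t'}-\lambda\tilde Y_t-(1-\lambda)\tilde Y_{t'}$ is an integrable coboundary, so it has mean zero. Thus $t\mapsto\E\tilde Y_t$ is affine and vanishes at $0$, that is, $\E\tilde Y_t=t\cdot\eta$. This is \eqref{bregman}. The ergodic theorem gives $t\cdot S_n+(b_t(X_n)-b_t(X_0))/n\to t\cdot\eta$, whence $S_n\to\eta$ in probability.

Since $D\ge0$, the function $\phi$ has a subgradient at every point. So it is convex and continuous, and $D(t)\to0$. Then $\E\psi(Y_t)\to0$ gives $Y_t\to0$, and hence $\partial b_t\to0$, in probability. Lemma \ref{cob}(b) completes the proof.
\end{proof}

If $g$ is integrable, Lemma \ref{cob}(a) gives $\eta=\E g(X_1,X_0)$. In all cases,
\begin{equation}\label{Yt}
Y_t=t\cdot(g(X_1,X_0)-\eta)-D(t)+\partial b_t .
\end{equation}
We put $G_n:=n(S_n-\eta)$.

\section{Stationary two-observation case}\label{s4}

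\subsection{Fisher information and variance}

Let $\chi(y):=\operatorname{sgn}(y)\sqrt{2\psi(y)}$. The ratio $|\chi(y)-y|/\psi(y)$ is continuous for $y\neq0$ and has finite limits at $0$ and $\pm\infty$. So there is an absolute constant $C$ with
\begin{equation}\label{chi}
\E\chi(Y_t)^2=2D(t),\qquad \E|Y_t-\chi(Y_t)|\le CD(t).
\end{equation}

\begin{lemma}\label{low}
There is $c>0$ such that $D(t)\ge c|t|^2$ for all small $t$. In particular, a Hessian of $\phi$ is positive definite.
\end{lemma}

\begin{proof}
Otherwise there are $t_k\to0$ with $D(t_k)=o(|t_k|^2)$ and $t_k/|t_k|\to u$. By \eqref{chi}, $Y_{t_k}/|t_k|\to0$ in $L^1$. By \eqref{Yt}, $u\cdot(g-\eta)$ is then a limit in probability of coboundaries. This contradicts Lemma \ref{cob}(c) and (A2).
\end{proof}

The next lemma produces a score function without differentiating $h_\theta$.

\begin{lemma}\label{score}
Suppose that $\phi$ has the Hessian $H$ at $\theta$. Then there is a measurable $r:\cX\to\R^d$ such that
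\[
s:=g(X_1,X_0)-\eta+r(X_1)-r(X_0)
\]
is square integrable and $\E[s|X_0]=0$. The Fisher information matrix $J:=\E ss^T$ satisfies $J\le H$, and $G_n/\sqrt n\Rightarrow N(0,J)$.
\end{lemma}

\begin{proof}
Fix $u\in\R^d$. By \eqref{chi}, the squared $L^2$-norm of $\chi(Y_{\epsilon u})/\epsilon$ tends to $u^THu$ as $\epsilon\downarrow0$. Along a sequence, these variables therefore converge weakly in $L^2$ to some $s_u$ with $\E s_u^2\le u^THu$. By \eqref{chi} again, $(Y_{\epsilon u}+D(\epsilon u))/\epsilon\to s_u$ weakly in $L^1$ along that sequence.

By \eqref{Yt}, the latter variables belong to the set of integrable variables of the form $u\cdot(g-\eta)+\partial f$. This set is convex, and it is closed in $L^1$ by Lemma \ref{cob}(c). So it is weakly closed and contains $s_u$. Also $\E[Y_{\epsilon u}|X_0]=-\E[\psi(Y_{\epsilon u})|X_0]$ has $L^1$-norm $D(\epsilon u)=O(\epsilon^2)$, which gives $\E[s_u|X_0]=0$.

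Thus $u\cdot G_n$ differs by a tight sequence from a martingale with stationary ergodic square-integrable increments. The central limit theorem for such martingales \cite{Bil} gives $u\cdot G_n/\sqrt n\Rightarrow N(0,\E s_u^2)$. Let $s$ have the components $s_{e_1},\dots,s_{e_d}$, where the $e_j$ form the standard basis. The same argument applied to $u\cdot s$ gives $u\cdot G_n/\sqrt n\Rightarrow N(0,u^TJu)$. Hence $u^TJu=\E s_u^2\le u^THu$.
\end{proof}

On a finite state space $J=H$ \cite[Section 5]{HW}. In general the inequality can be strict, as Example \ref{ex1} shows.

\subsection{Escape of mass}

Put $\rho_t:=d\pi_{\theta+t}/d\pi$ and
\[
m(t):=\int\min(\rho_t,1)\,d\pi=1-\|\pi_{\theta+t}-\pi\|.
\]
To compare different base points, fix one stationary distribution $\pi_*$ of the family and put $\Psi(\theta'):=1-\|\pi_{\theta'}-\pi_*\|$. This is positive, since the two measures are equivalent.

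\begin{lemma}\label{mass}
If $t_k\to0$ and $m(t_k)\to m$, then $\rho_{t_k}\to m$ in $\pi$-probability, and
\begin{equation}\label{Psi}
m\Psi(\theta)\le\lim_k\Psi(\theta+t_k)\le\min\{m,\Psi(\theta)\}.
\end{equation}
The non-escaping points form a dense open subset of $\Theta$.
\end{lemma}

\begin{proof}
Consider the log-likelihood ratio of the time-reversed chains, $Y_t^*:=Y_t-\partial\log\rho_t$. Since $\rho_t(X_0)e^{Y_t}$ is the density of the stationary law of $(X_0,X_1)$ at $\theta+t$, we have $\E e^{Y_t^*}=\int\rho_t^{-1}d\pi_{\theta+t}=1$. So the coboundary $Y_t^*-Y_t$ has an integrable positive part, and hence mean zero. It follows that $\E\psi(Y_t^*)=D(t)\to0$. Therefore $\partial\log\rho_t=Y_t-Y_t^*\to0$ in probability.

Let $m_k$ be a median of $\rho_{t_k}$. Markov's inequality gives $m_k\le2$, so Lemma \ref{cob}(b) gives $\rho_{t_k}-m_k\to0$ in probability. If $m_k\to m'$ along a subsequence, then $m'\le1$ by Fatou's lemma, and $m(t_k)\to m'$ by bounded convergence. Hence $m'=m$, which proves the first claim.

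With $f:=d\pi/d\pi_*$, we obtain
\[
\Psi(\theta+t_k)=\int\min(\rho_{t_k}f,1)\,d\pi_*\to\int\min(mf,1)\,d\pi_*,
\]
and \eqref{Psi} follows. By \eqref{Psi}, the function $\Psi$ is upper semicontinuous, and a point is non-escaping if and only if $\Psi$ is bounded away from zero near it. So the non-escaping set is the union of the interiors of the sets $\{\Psi\ge1/j\}$. These sets are closed in $\Theta$ and cover it. By Baire's theorem the union of their interiors is dense.
\end{proof}

\section{Stationary $n+1$-observation case}\label{s5}

For small $t$, define the second difference
\[
\Delta(t):=D(t)+D(-t)=\phi(\theta+t)+\phi(\theta-t)-2\phi(\theta).
\]
It is even and convex, and so is non-decreasing along rays. The likelihood ratio of $W_{\theta+t}$ to $W_\theta$, given $X_0$, is
\begin{equation}\label{Ln}
L_n(t):=\exp\{t\cdot G_n-nD(t)+b_t(X_n)-b_t(X_0)\},\qquad\E L_n(t)=1 .
\end{equation}

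\subsection{Cumulant generating functions of limit laws}

In this subsection $t_k\to0$, the $n_k$ are positive integers, and $V_k:=t_k\cdot G_{n_k}$.

\begin{lemma}\label{transfer}
If $V_k\Rightarrow V$ for one initial distribution, then this holds for every initial distribution. In this case, under $\sP$ and for each fixed $j$, $t_k\cdot G_{jn_k}$ converges in law to a sum of $j$ independent copies of $V$.
\end{lemma}

\begin{proof}
By \eqref{harris}, every measurable $A\subset\cX^2$ satisfies
\begin{equation}\label{dom}
\sP_\mu((X_i,X_{i+1})\in A)\le p\,\sP((X_0,X_1)\in A)+p\,\varepsilon_i(\mu).
\end{equation}
So the variables $g(X_{i+1},X_i)$, $i\ge0$, are tight under $\sP_\mu$. Shifting the path by $j$ steps changes $G_{n_k}$ by a signed sum of $2j$ of them, and thus changes $V_k$ by $o_P(1)$. For a Lipschitz function $f:\R\to[0,1]$ and fixed $i$, we get
\[
\E_\mu f(V_k)=\frac1p\sum_{j=i}^{i+p-1}\E_{W_\theta^j\mu}f(V_k)+o(1).
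\]
The average on the right is within $\varepsilon_i(\mu)$ of $\E f(V_k)$. Letting $i\to\infty$ proves the first claim.

In particular, for real $\omega$, the bounded functions $f_k(x):=\E_{\delta_x}e^{\mathrm i\omega V_k}$ converge pointwise to the constant $\E e^{\mathrm i\omega V}$. The Markov property gives
\[
\E e^{\mathrm i\omega t_k\cdot G_{(j+1)n_k}}=\E\bigl[e^{\mathrm i\omega t_k\cdot G_{jn_k}}f_k(X_{jn_k})\bigr].
\]
Since $X_{jn_k}$ has the law $\pi$, the second claim follows by induction on $j$.
\end{proof}

The next lemma is where the condition on escape of mass enters. If the likelihood ratio lost mass in the limit, the loss would compound over successive blocks, and this is incompatible with the recurrence of the tilted chain.

\begin{lemma}\label{key}
\textup{(a)} If $n_k\Delta(t_k)$ is bounded, then $(V_k)$ is tight.

\textup{(b)} If $V_k\Rightarrow V$ and $n_kD(t_k)\to K<\infty$, then $\E e^V\le e^K$.

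\textup{(c)} Equality holds in \textup{(b)} if, in addition, $\liminf_k m(t_k)>0$ and $n_kD(at_k)$ is bounded for some $a>1$.
\end{lemma}

\begin{proof}
By Lemma \ref{div}, $\log L_{n_k}(\pm t_k)=\pm V_k-n_kD(\pm t_k)+o_P(1)$. So (a) follows from Markov's inequality and (b) from Fatou's lemma.

For (c), put $\gamma:=e^{-K}\E e^V\le1$, and pass to a subsequence with $m(t_k)\to m>0$. By Lemmas \ref{div} and \ref{mass}, there are $\epsilon_k\to0$ such that the sets
\[
C_k:=\{x:\ |b_{t_k}(x)|+|b_{at_k}(x)|+|\rho_{t_k}(x)-m|\le\epsilon_k\}
\]
satisfy $\pi(C_k)\to1$. Let $\mathbf 1_{k,j}$ be the indicator of $\{X_{jn_k}\in C_k\}$, and let $\E^{(k)}$ refer to the stationary chain with parameter $\theta+t_k$. The law of that chain up to time $n$ has the density $\rho_{t_k}(X_0)L_n(t_k)$. Hence $\E^{(k)}\mathbf 1_{k,0}\to m$ and, for fixed $j\ge1$,
\[
\E^{(k)}[\mathbf 1_{k,0}\mathbf 1_{k,j}]=(m+o(1))\,e^{-jK}\,\E\bigl[e^{t_k\cdot G_{jn_k}}\mathbf 1_{k,0}\mathbf 1_{k,j}\bigr].
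\]
Since $\E L_{jn_k}(at_k)=1$, the $a$-th moment of the last integrand is at most $\exp\{jn_kD(at_k)+2\epsilon_k\}$. So these integrands are uniformly integrable, and Lemma \ref{transfer} yields $\E^{(k)}[\mathbf 1_{k,0}\mathbf 1_{k,j}]\to m\gamma^j$.

The variance of $\sum_{j=1}^N\mathbf 1_{k,j}$ under $\E^{(k)}$ is non-negative. Using stationarity and letting $k\to\infty$, we get
\[
N^2m^2\le m\sum_{i,j=1}^N\gamma^{|i-j|}\qquad\text{for all }N .
\]
If $\gamma<1$, the right side is $O(N)$. Hence $\gamma=1$.
\end{proof}

\subsection{Asymptotic normality at non-escaping points}

By Lemma \ref{key}, the potential behaves at small scales like a cumulant generating function. Together with Lemma \ref{low}, this forces quadratic scaling.

\begin{lemma}\label{double}
If $\theta$ is non-escaping, then $q(t):=\Delta(2t)/\Delta(t)\to4$ as $t\to0$ in $\R^d\setminus\{0\}$. Consequently $\Delta(t)=O(|t|^{2-\epsilon})$ for every $\epsilon>0$.
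\end{lemma}

\begin{proof}
Put $w_j(y):=\cosh(jy)-1$. We first show that if $\sum_{j=1}^Mc_jw_j\ge0$ on $\R$ and $c_M>0$, then
\begin{equation}\label{ineq}
\liminf_{t\to0}\frac{\sum_{j=1}^Mc_j\Delta(jt)}{\Delta(Mt)}\ge0 .
\end{equation}
It suffices to consider $t_k\to0$ with $\Delta(jt_k)/\Delta(Mt_k)\to\delta_j\in[0,1]$ for $j\le M$. Fix $\lambda>0$ and let $n_k:=\lceil\lambda/\Delta(Mt_k)\rceil$, so that $n_k\Delta(jt_k)\to\lambda\delta_j$. By Lemma \ref{key}(a), there is a subsequence along which $V_k\Rightarrow V$ and all the numbers $n_kD(\pm jt_k)$, $j\le M$, converge. Let $V'$ be an independent copy of $V$. We apply Lemma \ref{key} to the sequences $\pm jt_k$, with $a=M/j$ when $j<M$. This gives
\[
\E w_j(V-V')=\E e^{jV}\,\E e^{-jV}-1\le e^{\lambda\delta_j}-1,
\]
with equality for $j<M$. Hence $\sum_jc_j(e^{\lambda\delta_j}-1)\ge0$. Dividing by $\lambda$ and letting $\lambda\to0$ proves \eqref{ineq}.

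Now $w_2-4w_1=2w_1^2\ge0$, and $w_4-4w_2=2w_2^2\ge32w_1^2=16(w_2-4w_1)$. The second inequality says that $w_4-20w_2+64w_1\ge0$. So \eqref{ineq} gives, as $t\to0$,
\begin{equation}\label{rec}
q(t)\ge4-o(1),\qquad(1+o(1))\,q(2t)\ge20-\frac{64}{q(t)} .
\end{equation}
Fix $\kappa\in(4,16)$, so that $20-64/\kappa>\kappa$. By \eqref{rec} there is a small $\delta>0$ such that $q(t)\ge\kappa$ implies $q(2t)\ge\kappa$ whenever $0<|t|\le\delta$. Suppose that such a $t$ has $q(t)\ge\kappa$, and choose $l$ with $\delta<2^l|t|\le2\delta$. Iteration and Lemma \ref{low} give
\[
\max_{|t'|\le2\delta}\Delta(t')\ge\Delta(2^lt)\ge\kappa^l\Delta(t)\ge c\kappa^l|t|^2\ge c\delta^2(\kappa/4)^l .
\]
So $l$ is bounded, which means that $|t|$ is bounded away from zero. Thus $\limsup_{t\to0}q(t)\le\kappa$, and letting $\kappa\downarrow4$ gives $q(t)\to4$. The last claim follows by iterating the bound $q\ge2^{2-\epsilon}$ near $0$.
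\end{proof}

\begin{lemma}\label{clt}
Let $\theta$ be non-escaping. If $t_k\to0$ and $n_k\Delta(t_k)\to\sigma^2<\infty$, then $t_k\cdot G_{n_k}\Rightarrow N(0,\sigma^2)$ and $n_kD(t_k)\to\sigma^2/2$.
\end{lemma}

\begin{proof}
Let $a$ range over $\{\pm2^j:j\in\mathbb Z\}$. Lemma \ref{double} gives $n_k\Delta(at_k)\to a^2\sigma^2$. Every subsequence has a further subsequence along which $V_k\Rightarrow V$ and $n_kD(at_k)\to K(a)\ge0$ for all such $a$. By Lemma \ref{key}(c), $\E e^{aV}=e^{K(a)}$. So the moment generating function of $V$ is entire, and
\[
\E e^{aV}\,\E e^{-aV}=e^{a^2\sigma^2}.
\]
This holds on a set that accumulates at $0$, hence for all complex $a$. Thus the difference of two independent copies of $V$ is normal. By Cram\'er's decomposition theorem, $V$ has the law $N(\beta,\sigma^2)$ for some $\beta$. Finally, $K(a)=a\beta+a^2\sigma^2/2$ is non-negative for small $a$ of both signs, so $\beta=0$.
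\end{proof}

\begin{theorem}\label{T1}
Every non-escaping point $\theta$ is Gaussian, with a norming such that $cI\le H_n\le n^{o(1)}I$ for some $c>0$ and all large $n$. If $\phi$ has the Hessian $H$ at $\theta$, then one can take $H_n=H$, and $J=H$.
\end{theorem}

\begin{proof}
By Lemma \ref{clt} and the Cram\'er--Wold device, it suffices to find positive definite matrices $B_n\to0$ with
\begin{equation}\label{goal}
n\Delta(B_nu)\to|u|^2\quad\text{locally uniformly in }u,
\end{equation}
and to put $H_n:=B_n^{-2}/n$. If the Hessian exists, $B_n=(nH)^{-1/2}$ works, and then $J=H$ by Lemma \ref{score}.

In general, fix a small $\delta>0$. The set $\{t:|t|\le\delta,\ n\Delta(t)\le1\}$ is a symmetric convex body, of diameter $O(n^{-1/2})$ by Lemma \ref{low}. By John's ellipsoid theorem it lies between the images of the balls of radii $1$ and $\sqrt d$ under an invertible matrix $\Lambda_n$, and $\Lambda_n\to0$. The convex functions $Q_n(u):=n\Delta(\Lambda_nu)$ are at most $1$ on the unit ball. By Lemma \ref{double}, they are eventually bounded on every ball. So every subsequence has a further subsequence along which $Q_n$ converges locally uniformly to a function $Q$.

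Along such a subsequence, Lemma \ref{clt} gives $u\cdot\Lambda_n^TG_n\Rightarrow N(0,Q(u))$ for every $u$. So $\Lambda_n^TG_n$ is tight, and $Q(u)=u^T\Sigma u$, where $\Sigma$ is the covariance matrix of any of its limit laws. We have $Q(u)\le1$ for $|u|\le1$ and $Q(u)\ge1$ for $|u|>\sqrt d$. Hence $\Sigma$ belongs to the compact set $\{d^{-1}I\le\Sigma\le I\}$.

Let $\Sigma_n$ minimize $\sup_{|u|\le1}|Q_n(u)-u^T\Sigma u|$ over this compact set. Along each of the above subsequences, $\Sigma_n\to\Sigma$. Therefore $Q_n(\Sigma_n^{-1/2}u)\to|u|^2$ locally uniformly along the whole sequence. Write $\Lambda_n\Sigma_n^{-1/2}=B_nO_n$ with $B_n$ positive definite and $O_n$ orthogonal. Then \eqref{goal} holds.

Finally, let $u_n$ be a unit eigenvector of $H_n$ with eigenvalue $\lambda_n$. Then $|B_nu_n|^2=1/(n\lambda_n)$, so Lemmas \ref{low} and \ref{double} give
\[
2c/\lambda_n\le n\Delta(B_nu_n)\le C_\epsilon\,n\,(n\lambda_n)^{-1+\epsilon/2}.
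\]
The middle term tends to $1$, which gives the bounds on $H_n$.
\end{proof}

\subsection{Size of the exceptional set}

A \emph{Lipschitz hypersurface} in $\R^{d'}$ is a rotated graph of a Lipschitz function of $d'-1$ variables; for $d'=1$ it is a point. We state the next lemma for subfamilies, because it is used again in Section \ref{s7}.

\begin{lemma}\label{thin}
Let $\Xi\subset\R^{d'}$ be open and let $\vartheta:\Xi\to\Theta$ be differentiable. There is a set $\mathcal N\subset\Xi$, covered by countably many Lipschitz hypersurfaces, with the following property. If $\xi\notin\mathcal N$ and $\phi$ has the Hessian $H$ at $\theta=\vartheta(\xi)$, then $JA=HA$, where $A$ is the Jacobian matrix of $\vartheta$ at $\xi$.
\end{lemma}

We apply this to the identity map and use Lemmas \ref{score} and \ref{mass} and Theorem \ref{T1}. Since a convex function has a Hessian almost everywhere, by Alexandrov's theorem, we obtain the following.

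\begin{theorem}\label{T2}
The points that are not Gaussian form a nowhere dense set of Lebesgue measure zero. Outside countably many Lipschitz hypersurfaces, every point at which $\phi$ has a Hessian $H$ is Gaussian with $H_n=H=J$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{thin}]
The sets $F_j:=\{\xi:\Psi(\vartheta(\xi))\ge1/j\}$ cover $\Xi$. A tangent direction of $F_j$ at $\xi$ is a limit of $(\xi_k-\xi)/|\xi_k-\xi|$ with $\xi_k\in F_j\setminus\{\xi\}$ and $\xi_k\to\xi$. Let $\mathcal N_j$ be the set of points of $F_j$ at which the tangent directions do not span $\R^{d'}$, and put $\mathcal N:=\bigcup_j\mathcal N_j$.

If $\xi\in\mathcal N_j$, some unit vector is orthogonal to all tangent directions. Choose $e$ at distance less than $1/2$ from it in a fixed countable dense subset of the unit sphere. By compactness of the sphere, there is an integer $i$ such that $|e\cdot(\xi'-\xi)|\le|\xi'-\xi|/2$ for all $\xi'\in F_j$ with $|\xi'-\xi|<1/i$. A set of diameter less than $1/i$ whose points share the same $(j,e,i)$ therefore lies on a Lipschitz graph over $e^\perp$. Countably many such sets cover $\mathcal N$.

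Now let $\xi\in F_j\setminus\mathcal N$, and let $v$ be a tangent direction given by $\xi_k\to\xi$. Put $t_k:=\vartheta(\xi_k)-\theta$ and $n_k:=\lceil|\xi_k-\xi|^{-2}\rceil$. Then $\sqrt{n_k}\,t_k\to w:=Av$. So $n_kD(at_k)\to a^2w^THw/2$ for every $a$, and $t_k\cdot G_{n_k}\Rightarrow N(0,w^TJw)$ by Lemma \ref{score}. By \eqref{Psi}, $\liminf_km(t_k)\ge1/j$. Lemma \ref{key}(c) now gives $w^TJw=w^THw$. Since $H-J\ge0$, we get $(H-J)Av=0$, and these vectors $v$ span $\R^{d'}$.
\end{proof}

\section{Non-stationary $n+1$-observation case}\label{s6}

\subsection{Asymptotically efficient estimator}

Let $\{\mu_{\theta'}\}$ be a family of initial distributions, and let $P^n_{\theta'}$ be the law of $(X_0,\dots,X_n)$ under $\mu_{\theta'}$ and $W_{\theta'}$. We call the initial distributions \emph{admissible} at $\theta$ if $\|P^k_{\theta'}-P^k_\theta\|\to0$ as $\theta'\to\theta$ for each fixed $k$. The density of the absolutely continuous part is
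\begin{equation}\label{LR}
\frac{dP^n_{\theta+t}}{dP^n_\theta}=\frac{d\mu_{\theta+t}}{d\mu_\theta}(X_0)\,L_n(t),
\end{equation}
and admissibility means that it tends to $1$ in probability as $t\to0$ for each fixed $n$. So admissibility holds if $\mu_{\theta'}$ is continuous at $\theta$ in total variation and $\mu_\theta\ll\pi_\theta$, by Lemma \ref{div}. The condition $\mu_\theta\ll\pi_\theta$ can be replaced by continuity of $\theta'\mapsto h_{\theta'}(x)$ at $\theta$ for every $x$, which allows any fixed starting point.

\begin{lemma}\label{expand}
If the initial distributions are admissible at $\theta$ and $t_n\to0$, then under $P_\theta^n$
\[
\log\frac{dP^n_{\theta+t_n}}{dP^n_\theta}=t_n\cdot G_n-nD(t_n)+o_P(1).
\]
Admissibility is needed only along the sequence $\theta+t_n$.
\end{lemma}

\begin{proof}
Put $a_t:=\log(d\mu_{\theta+t}/d\mu_\theta)-b_t$. By \eqref{Ln} and \eqref{LR}, the remainder is $a_{t_n}(X_0)+b_{t_n}(X_n)$. By \eqref{dom},
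\[
\sP_{\mu_\theta}(|b_{t_n}(X_k)|>\epsilon)\le p\,\pi(|b_{t_n}|>\epsilon)+p\,\varepsilon_k(\mu_\theta).
\]
Taking $k=n$ shows that $b_{t_n}(X_n)\to0$ in probability. For fixed $k$, admissibility gives $a_{t_n}(X_0)+b_{t_n}(X_k)\to0$ in probability. Letting $n\to\infty$ and then $k\to\infty$ in the same bound, we get $a_{t_n}(X_0)\to0$ in probability.
\end{proof}

The model is \emph{locally asymptotically normal} (LAN) at $\theta$ with the norming $(H_n)$ if there are statistics $\Gamma_n\Rightarrow N(0,I)$ such that, under $P^n_\theta$ and whenever $u_n\to u$,
\begin{equation}\label{LAN}
\log\frac{dP^n_{\theta+B_nu_n}}{dP^n_\theta}=u\cdot\Gamma_n-\tfrac12|u|^2+o_P(1).
\end{equation}
By the polar decomposition, requiring $B_n$ to be positive definite is no restriction. A \emph{loss} is a continuous function $\ell\ge0$ with convex symmetric sublevel sets.

We use the H\'ajek--Le Cam minimax theorem in the following form \cite[Theorem 3.11.5]{VW}. Suppose that experiments $\{P_{n,u}\}_{u\in\R^d}$ have log-likelihood ratios as in \eqref{LAN}. Suppose also that parameters $\kappa_n(u)$ and matrices $R_n$ satisfy $R_n(\kappa_n(u)-\kappa_n(0))\to u$ for every $u$. Then all estimators $T_n$ and all losses satisfy
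\begin{equation}\label{LAM}
\sup_{F\text{ finite}}\liminf_{n\to\infty}\max_{u\in F}\int\ell\bigl(R_n(T_n-\kappa_n(u))\bigr)\,dP_{n,u}\ge\int\ell\,dN(0,I).
\end{equation}
In this situation we call $T_n$ \emph{asymptotically efficient} if $R_n(T_n-\kappa_n(u_n))\Rightarrow N(0,I)$ under $P_{n,u_n}$ for every convergent sequence $u_n$. Such an estimator attains \eqref{LAM} for every bounded loss.

\begin{theorem}\label{T3}
The model is LAN at $\theta$ with the norming $(H_n)$ if and only if $\theta$ is Gaussian with this norming and the initial distributions are admissible at $\theta$. In this case \eqref{LAM} holds with $\kappa_n(u)=\eta(\theta+B_nu)$ and $R_n=\sqrt n\,H_n^{-1/2}$, and the sample mean is asymptotically efficient: for $\theta_n=\theta+B_nu_n$ with $u_n\to u$,
\[
\sqrt n\,H_n^{-1/2}\bigl(S_n-\eta(\theta_n)\bigr)\Rightarrow N(0,I)\quad\text{under }P^n_{\theta_n}.
\]
\end{theorem}

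\begin{proof}
Put $\Phi_n(u):=nD(B_nu)$, and note that $Z_n=B_nG_n$ and $R_n=nB_n$. Assume that $\theta$ is Gaussian and the initial distributions are admissible. By convexity, the convergence $\Phi_n(u)\to|u|^2/2$ is locally uniform. By Lemma \ref{transfer}, $Z_n\Rightarrow N(0,I)$ under $P_\theta^n$. So Lemma \ref{expand} gives \eqref{LAN} with $\Gamma_n=Z_n$.

The vector $w_n:=R_n(\eta(\theta_n)-\eta(\theta))$ is a subgradient of $\Phi_n$ at $u_n$. Hence $\limsup_nw_n\cdot v\le u\cdot v+|v|^2/2$ for every $v$, and taking $v$ small gives $w_n\to u$. So \eqref{LAM} applies. By Le Cam's third lemma, $Z_n\Rightarrow N(u,I)$ under $P^n_{\theta_n}$. Thus $R_n(S_n-\eta(\theta_n))=Z_n-w_n\Rightarrow N(0,I)$.

Conversely, assume \eqref{LAN}. Every sequence tending to $0$ has a subsequence which, once relabelled as $(t_n)$, satisfies $B_n^{-1}t_n\to0$. Then \eqref{LAN} gives $\|P^n_{\theta+t_n}-P^n_\theta\|\to0$. This proves admissibility. Comparing \eqref{LAN} with Lemma \ref{expand}, we find
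\[
u\cdot(Z_n-\Gamma_n)=\Phi_n(u)-\tfrac12|u|^2+o_P(1)\qquad\text{for every }u .
\]
Taking basis vectors for $u$ shows that $Z_n-\Gamma_n=c_n+o_P(1)$ with non-random $c_n$. Hence $\Phi_n(u)=|u|^2/2+u\cdot c_n+o(1)$ for every $u$. Since $\Phi_n\ge0$, taking $u=\pm\epsilon e_j$ with $\epsilon$ small forces $c_n\to0$. This proves \eqref{G1} and, by Lemma \ref{transfer}, also \eqref{G2}.
\end{proof}

The stationary initial distributions are admissible at $\theta$ exactly when they are continuous there, and a continuity point is non-escaping. So Theorems \ref{T1} and \ref{T3} give the following.

\begin{corollary}\label{C1}
The stationary model is LAN at $\theta$ with some norming if and only if $\|\pi_{\theta'}-\pi_\theta\|\to0$ as $\theta'\to\theta$. The sample mean is then asymptotically efficient at $\theta$.
\end{corollary}

\subsection{Mean square error}

\begin{proposition}\label{MSE}
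Suppose that $\phi$ has a Hessian at $\theta$ and that $\mu$ has a bounded density with respect to $\pi$. Let $r$ and $J$ be as in Lemma \ref{score}. Then $n\E_\mu[(S_n-\eta)(S_n-\eta)^T]\to J$ if and only if $\E_\mu|r(X_n)-r(X_0)|^2=o(n)$.
\end{proposition}

\begin{proof}
The martingale $M_n:=G_n+r(X_n)-r(X_0)$ satisfies $M_n/\sqrt n\Rightarrow N(0,J)$ and $\E|M_n|^2/n=\operatorname{tr}J$. So $|M_n|^2/n$ is uniformly integrable under $\sP$, and hence under $\sP_\mu$. Under $\sP_\mu$ we have $G_n/\sqrt n\Rightarrow N(0,J)$. The second moments therefore converge if and only if $|G_n|^2/n$ is uniformly integrable for large $n$. This is equivalent to the same property of $|r(X_n)-r(X_0)|^2/n$, which tends to zero in probability.
\end{proof}

The condition holds whenever $r\in L^2(\pi)$. For irreducible transition matrices, periodic or not, we recover the result $n\,\mathsf{MSE}\to H$ of \cite{HW}. Some condition is needed in general. Independent $N(\theta,1)$ observations form a family \eqref{family} with $g(x,x')=x+e^{x^2}-e^{x'^2}$ and $h_\theta(x)=\exp(-\theta e^{x^2})$, and for this generator $S_n$ is not integrable.

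\section{Estimation in a curved exponential family}\label{s7}

A \emph{curved exponential family} is a family $\{W_{\vartheta(\xi)}\}_{\xi\in\Xi}$, where $\Xi\subset\R^{d'}$ is open and $\vartheta:\Xi\to\Theta$ is a $C^2$ immersion that is a homeomorphism onto its image. Admissibility and LAN are defined as before, with $\xi$ as the parameter.

Let $\hat\xi_n$ be any estimator with values in $\Xi$ that maximizes
\begin{equation}\label{crit}
\xi'\mapsto\vartheta(\xi')\cdot S_n-\phi(\vartheta(\xi'))
\end{equation}
to within $n^{-2}$ whenever the supremum is finite. A measurable choice can be made from a countable dense subset of $\Xi$. If $S_n=\eta(\theta')$, then by \eqref{bregman} maximizing \eqref{crit} is the same as minimizing $D(W_{\theta'}\|W_{\vartheta(\xi')})$. So $\hat\xi_n$ is the projection estimator of \cite{HW}. It does not involve the eigenfunctions or the norming.

\begin{theorem}\label{T4}
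Let $\xi\in\Xi$ and $\theta=\vartheta(\xi)$, and let $A$ be the Jacobian matrix of $\vartheta$ at $\xi$. Suppose that the initial distributions are admissible at $\xi$, and that one of the following holds.
\begin{itemize}
\item[\textup{(1)}] The point $\theta$ is non-escaping, and $(H_n)$ is the norming of Theorem \ref{T1}.
\item[\textup{(2)}] The function $\phi$ has the Hessian $H$ at $\theta$, the point $\xi$ lies outside the null set $\mathcal N$ of Lemma \ref{thin}, and $H_n=H$.
\end{itemize}
Then the curved model is LAN at $\xi$ with the norming $\tilde H_n:=A^TH_nA$, and $\hat\xi_n$ is an asymptotically efficient estimator of $\xi$, with $R_n=(n\tilde H_n)^{1/2}$. In particular,
\[
(n\tilde H_n)^{1/2}(\hat\xi_n-\xi)\Rightarrow N(0,I).
\]
\end{theorem}

\begin{proof}
Put $\tilde B_n:=(n\tilde H_n)^{-1/2}$, $U_n:=B_n^{-1}A\tilde B_n$ and $\tilde Z_n:=U_n^TZ_n$. Then $U_n^TU_n=I$. In both cases $\Phi_n(u)=nD(B_nu)\to|u|^2/2$ locally uniformly, $Z_n$ is tight, and $\tilde Z_n\Rightarrow N(0,I)$. In case (1) this follows from Theorem \ref{T1} and the compactness of the set of isometries. In case (2) it follows from Lemma \ref{score} and $A^TJA=A^THA$. By Lemma \ref{transfer}, these statements hold for every initial distribution.

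The bounds on $H_n$ give $\|B_n\|+\|\tilde B_n\|=O(n^{-1/2})$ and $\|B_n^{-1}\|=o(n)$ in operator norm. So Taylor's formula gives, uniformly for $|\xi'-\xi|\le Cn^{-1/2}$,
\begin{equation}\label{lin}
B_n^{-1}(\vartheta(\xi')-\theta)=U_n\tilde B_n^{-1}(\xi'-\xi)+o(1).
\end{equation}
Let $\mathcal L_n(\xi')$ be $n$ times the increment of \eqref{crit} from $\xi$ to $\xi'$. It equals $u\cdot Z_n-\Phi_n(u)$ at $u=B_n^{-1}(\vartheta(\xi')-\theta)$. By \eqref{lin},
\begin{equation}\label{quad}
\mathcal L_n(\xi+\tilde B_nv)=v\cdot\tilde Z_n-\tfrac12|v|^2+o_P(1)
\end{equation}
uniformly for bounded $v$. Together with Lemma \ref{expand}, this proves LAN with the central statistics $\tilde Z_n$.

Next we localize the estimator. Fix $R>0$. For large $n$ we have $\Phi_n\ge R^2/3$ on the sphere $|u|=R$. By convexity, $\Phi_n(u)\ge R|u|/3$ for all $u$ in the domain with $|u|\ge R$. On the event $\{|Z_n|\le R/4\}$, we thus have $u\cdot Z_n-\Phi_n(u)\le-R^2/12$ for $|u|\ge R$. On this event the supremum of \eqref{crit} is finite, so $\mathcal L_n(\hat\xi_n)\ge-1/n$, and hence $|B_n^{-1}(\vartheta(\hat\xi_n)-\theta)|<R$ for large $n$.

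Since $Z_n$ is tight, so is $B_n^{-1}(\vartheta(\hat\xi_n)-\theta)$. As $\vartheta$ is an embedding, $\hat\xi_n-\xi=O_P(n^{-1/2})$. By \eqref{lin}, $\hat v_n:=\tilde B_n^{-1}(\hat\xi_n-\xi)$ is tight. Comparing \eqref{quad} at $v=\hat v_n$ and at $v=\tilde Z_n$ gives
\[
\tfrac12|\hat v_n-\tilde Z_n|^2\le\tfrac1n+o_P(1).
\]
So $\hat v_n=\tilde Z_n+o_P(1)$. By Le Cam's third lemma, $\hat v_n-v_n\Rightarrow N(0,I)$ under the parameter $\xi+\tilde B_nv_n$ whenever $v_n$ converges. This is the claimed efficiency.
\end{proof}

\begin{remark}
Suppose in addition that $\Xi$ is bounded, that $H_n$ is the Hessian $H$, and that the mean square error of $S_n$ converges as in Proposition \ref{MSE}. Then $n$ times the mean square error matrix of $\hat\xi_n$ converges to $(A^THA)^{-1}$. Indeed, $D(t)\ge c'\min(|t|^2,|t|)$ by Lemma \ref{low} and convexity. If $|S_n-\eta|\le c'/2$, then $t=\vartheta(\hat\xi_n)-\theta$ satisfies $D(t)\le|t||S_n-\eta|+n^{-2}$, so $|t|\le C(|S_n-\eta|+1/n)$. Since $\vartheta$ is an embedding and $\Xi$ is bounded, $|\hat\xi_n-\xi|\le C'(|S_n-\eta|+1/n)$ for every sample. Hence $n|\hat\xi_n-\xi|^2$ is uniformly integrable.
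\end{remark}

\section{Conclusion}\label{s8}

The two estimators of Hayashi and Watanabe remain asymptotically efficient on a general state space. The exponential form of the kernels, together with positive recurrence on an open set of parameters, supplies the moment bounds and the regularity that are usually assumed. The results can fail only where the stationary mass escapes completely, and the exceptional parameters form a nowhere dense null set.

Some questions remain open. We have not determined exactly which sets occur as exceptional sets. Theorem \ref{T4} does not cover a curved family that lies entirely in the set where the mass escapes and the potential has no Hessian. Null recurrent families are also outside our scope, since the boundary terms in \eqref{Ln} need not be tight for them.

\appendix

\section{Relation with existing results}\label{aA}

The form \eqref{family} comes from \cite{NK,Nag}, and the two estimators come from \cite{HW}. These families differ from the conditional exponential families of Feigin \cite{Fei}. For finite chains, Stefanov \cite{Ste} obtained limit theorems by another exponential family approach, Hayashi \cite{Hay} carried the approach of \cite{HW} to hidden Markov models, and Gavrilopoulos, Trevezas and Votsi \cite{GTV} gave expansions of plug-in estimators. Sukeda and Sei \cite{SS} consider kernels of a similar form on Euclidean spaces. They write the Gaussian autoregression in the form \eqref{family}, and they compute Fisher information for their model assuming that differentiation and integration can be interchanged.

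On general state spaces, the closest results are those of Ney and Nummelin \cite{NN} and of Kontoyiannis and Meyn \cite{KM}. In \cite{NN}, analyticity of the potential is obtained when the generating function of a regeneration cycle has an open domain. In \cite{KM}, it is obtained near a geometrically ergodic kernel for a bounded generator. Those papers also construct the eigenfunctions and prove large deviation results, whereas we take the family as given.

Local asymptotic normality for ergodic chains under differentiability in quadratic mean goes back to Roussas \cite{Rou}. Penev \cite{Pen} and Greenwood and Wefelmeyer \cite{GW} proved efficiency of empirical estimators in nonparametric models. Among recent results, Bouzebda and Trevezas \cite{BT} prove efficiency of a plug-in estimator for countable chains. They assume a finite second moment of the return time and work with submodels whose cycle law is differentiable in quadratic mean. Fan and Glynn \cite{FG} treat chains with an unknown noise distribution under drift conditions. These two papers have other estimands, and their hypotheses do not cover our setting. In Example \ref{ex1} the return time has an infinite second moment at every parameter, so no kernel is geometrically ergodic, yet Theorem \ref{T3} applies at every $\theta\ne0$. In Example \ref{ex3} it applies although the rate is not $n^{-1/2}$.

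Several ideas in the proofs have earlier sources. Sarig \cite{Sar} relates regularly varying expansions of the pressure to limit laws for countable Markov shifts; here the regular variation is deduced from \eqref{NE}. Le Cam \cite{LC} obtained regularity at almost every parameter for independent observations. Lemma \ref{score} is a martingale--coboundary decomposition in the sense of Gordin \cite{Gor}. Lemma \ref{cob}(a) and the first part of Lemma \ref{transfer} are standard. The last step of Lemma \ref{key} is the second moment argument behind Khintchine's recurrence theorem. The covering argument in Lemma \ref{thin} is the classical one for contingents \cite[Chapter IX]{Saks}. Renewal constructions like those below are a familiar source of phase transitions \cite{Hof}.

\section{Examples}\label{aB}

Let $\nu$ be the law of a pair $(\tau,z)$ in $\cX:=\{1,2,\dots\}\times\R$, and let $E$ denote expectation under $\nu$. The kernel $W$ moves from $(j,y)$ to $(j-1,0)$ if $j\ge2$, and draws a new state from $\nu$ if $j=1$. Let $g(x,x')$ be the second coordinate of $x$. Suppose that, for every $\theta\in\R$,
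\begin{equation}\label{cycle}
\nu_\theta:=e^{\theta z-\tau\phi(\theta)}\nu\quad\text{is a probability measure with }E_\theta\tau<\infty,
\end{equation}
where $E_\theta$ refers to $\nu_\theta$. Then \eqref{family} with $h_\theta(j,y)=e^{-j\phi(\theta)}$ is the same chain with $\nu_\theta$ in place of $\nu$. It is positive Harris recurrent, with
\[
\pi_\theta=\frac1{E_\theta\tau}\Bigl(\nu_\theta+\sum_{j\ge1}\nu_\theta(\tau>j)\,\delta_{(j,0)}\Bigr).
\]
By Scheff\'e's lemma, $\pi_\theta$ is continuous wherever $E_\theta\tau$ is. If (A2) failed, summing along a cycle from $(1,0)$ to $(1,0)$ would make $z/\tau$ constant on $\{\tau\ge2\}$. This is false in each example below.

In each example $z$ is symmetric and integrable, so $\eta(0)=0$. For $\theta=0$ and the starting point $(1,0)$, we have $nS_n=z_1+\dots+z_{N_n}$, with independent copies $z_i$ of $z$ and $N_n/n\to1/E\tau$ almost surely. The limit law of $S_n$ then follows from Anscombe's theorem on random sums.

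\begin{example}[The asymptotic variance is not the Hessian]\label{ex1}
Let $\varphi_a$ be the $N(0,a)$ density and put $\tau(v):=\lceil2v^2\rceil$ for $v\ge1$. Define
\[
k_0:=\tfrac12\varphi_2-\tfrac14\varphi_1'',\qquad k_v:=\varphi^{(4)}_{\tau(v)-v}+12v^{-4}\varphi_{\tau(v)} .
\]
We have $k_0\ge0$, because $\varphi_1''/\varphi_2=\sqrt2(z^2-1)e^{-z^2/4}\le4\sqrt2e^{-5/4}<2$. The number $a=\tau(v)-v$ satisfies $a\ge v^2$ and $\tau(v)\le2a$. Since $y^4-6y^2+3\ge-6$, we get
\[
\varphi_a^{(4)}\ge-6a^{-2}\varphi_a\ge-6\sqrt2\,v^{-4}\varphi_{\tau(v)},
\]
so $k_v\ge0$. Let
\[
\nu:=\delta_2\otimes k_0(z)dz+\frac18\int_1^\infty\delta_{\tau(v)}\otimes k_v(z)dz\;dv .
\]
The integrals of $e^{\theta z-\tau\theta^2/2}$ against these components are
\[
f_0(\theta)=\tfrac12-\tfrac14\theta^2e^{-\theta^2/2},\qquad f_v(\theta)=\theta^4e^{-v\theta^2/2}+12v^{-4},
\]
and $f_0+\frac18\int_1^\infty f_v\,dv=1$. Moreover, $E_\theta\tau=2f_0+\frac18\int_1^\infty\tau(v)f_v\,dv$ is finite for every $\theta$ and continuous for $\theta\ne0$. So \eqref{cycle} holds with $\phi(\theta)=\theta^2/2$, and every $\theta\ne0$ is Gaussian. Note that $E_\theta\tau^2=\infty$ for all $\theta$.

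The second moment in $z$ of a component of length $\tau$ is $\tau f(0)+f''(0)$. Since $f_0''(0)=-1/2$ and $f_v''(0)=0$, we get $Ez^2=E\tau-1/2$. Hence, at $\theta=0$,
\[
J=\frac{Ez^2}{E\tau}=1-\frac1{2E\tau}<1=\phi''(0).
\]
Condition \eqref{G1} would force $H_n\to1$, and \eqref{G2} would force $H_n\to J$. So $0$ is not Gaussian, and the model is not LAN there for any norming or any initial distributions. Adjoining $d-1$ independent normal location coordinates gives a family with $\phi(\theta)=|\theta|^2/2$ whose exceptional set is a hyperplane. So the dimension of the hypersurfaces in Theorem \ref{T2} cannot be lowered.
\end{example}

In the next two examples, $E\tau<\infty$ and $Ee^{\theta z-\lambda\tau}<\infty$ for all $\theta$ and all $\lambda>0$. For $\theta\ne0$, this expectation decreases continuously from $Ee^{\theta z}\in(1,\infty]$ to $0$ as $\lambda$ runs over $(0,\infty)$. Let $\phi(\theta)>0$ be the value of $\lambda$ at which it equals $1$, and let $\phi(0)=0$. Then \eqref{cycle} holds.

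\begin{example}[A stable limit]\label{ex2}
Let $\nu(\tau=j)$ be proportional to $j^{-11/5}$, and let $z=\pm\tau^{4/5}$ with an independent fair sign. Then $\nu(|z|>y)\sim Cy^{-3/2}$. At $\theta=0$, the variable $n^{1/3}S_n$ converges to a symmetric stable law of index $3/2$. By convergence of types, no norming gives a normal limit.
\end{example}

\begin{example}[An unbounded norming]\label{ex3}
For $k\ge2$, put $\tau_k:=2^{k^2}$ and $\alpha_k:=1/(\tau_kk\log^2k)$. Let $\tau=\tau_k$ with probability $\alpha_k$, and let $\tau=1$ with the remaining probability $\alpha_1>0$. Put $c:=\alpha_1/(2E\tau)$ and $\zeta_k:=(2c\tau_k\log k)^{1/2}$. Given $\tau=1$, let $z$ be standard normal. Given $\tau=\tau_k$, let $z=\pm\zeta_k$ with a fair sign. Jensen's inequality, applied to $E[e^{-\tau\phi(\theta)}E(e^{\theta z}|\tau)]=1$, gives
\[
\phi(\theta)E\tau\ge\tfrac12\alpha_1\theta^2+\sum_{k\ge2}\alpha_k\log\cosh(\theta\zeta_k).
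\]
Hence $\phi(\theta)\ge c\theta^2$. Since $\sum_k\alpha_k\zeta_k^2=\infty$, Fatou's lemma also gives $\phi(\theta)/\theta^2\to\infty$ as $\theta\to0$.

Next, $\nu_\theta(\tau=\tau_k)\le\alpha_k\exp(|\theta|\zeta_k-c\tau_k\theta^2)$. The exponent is always at most $\frac12\log k$, and it is at most $1$ unless $1/\zeta_k\le|\theta|\le\zeta_k/(c\tau_k)$. These intervals are disjoint, because $\zeta_k\zeta_{k+1}<c\tau_{k+1}$. Therefore, uniformly in $\theta$,
\[
E_\theta[\tau;\tau\ge\tau_K]\le\sum_{k\ge K}\frac e{k\log^2k}+\frac1{\sqrt K\log^2K}\to0\qquad(K\to\infty).
\]
So $E_\theta\tau$ and $\pi_\theta$ are continuous on $\R$, and the sample mean is efficient at every $\theta$. At $\theta=0$, condition \eqref{G1} reads $n\phi(B_n)\to1/2$, whence $H_n=1/(nB_n^2)\sim2\phi(B_n)/B_n^2\to\infty$. By \eqref{LAM}, no estimator of $\eta$ attains the rate $n^{-1/2}$ uniformly near $0$.
\end{example}

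\end{document}
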